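# Narrow Priors Make Monotone Models of Aging Order-Isomorphic

Claude

*Autonomous unpublished manuscript*

## Abstract

Several rates of aging can be recovered from cross-sectional data when the map from rates to features is an order isomorphism. This condition is checked after training, and on the UK Biobank it held approximately without being imposed. We ask whether passing the check says anything about the data, and show that a prior that understates the variation in rates can produce the same outcome. Suppose that the data have $k_0$ lognormal rates and the prior is too narrow by a factor of $\sqrt{k_0}$. Then the best noiseless monotone fit to each feature, in Wasserstein distance, depends on a single rate, whatever the true mechanism. This factor is sharp. With noise and a sufficiently narrow prior, we give conditions under which training reduces exactly to correlation clustering of the features. For any full-rank linear aging process and any grouping of the features with one group per rate, some distribution of time-independent variation makes the fit an order isomorphism with that grouping.

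## 1 Introduction

Whether the body ages as a whole or system by system is a basic question in the study of aging. Most large health datasets observe each person once, so the question is often put to a latent-variable model, and the answer is read from the pattern of fitted loadings. We therefore need to know which patterns come from the data and which come from the model.

Pierson et al. (2019) model phenotypes as a monotone function of several biological ages, each advancing at its own rate. They prove identifiability when this function is an order isomorphism, but they train under monotonicity alone. On the UK Biobank, every fitted rate turned out to have a feature that loaded on it more than 50 times as heavily as on any other rate. The fit was thus nearly an order isomorphism. They found this surprising and took it as support for the assumption.

Could the check have passed for a different reason? The width $\sigma$ of the prior on log-rates was fixed at $0.1$, and the reported stability analyses do not vary it. In this paper, we study what the model learns when this width is too small.

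The mechanism is as follows. Consider a feature that is a non-negative combination of independent rates. Its average age trend fixes the $\ell_1$ norm of the weights, while its spread across people is $\sigma$ times their $\ell_2$ norm. If the data call for more spread than the prior supplies, the model does best by putting all of the weight on one rate.

We first prove an exact version of this statement for noiseless models (Section 3.1). It covers all monotone functions of any number of rates and has a sharp threshold. We then treat the joint, noisy model, trained by likelihood or by the variational bound (Sections 3.2 and 4). Finally, we construct populations on which the fit passes the check exactly while its dimensions of aging are unrelated to the true ones (Section 5).

## 2 Model

The fitted model describes the features $x_t\in\mathbb R^d$ of an individual of age $t$ as

$$x_t=f(rt)+g(b)+\epsilon,\qquad r=\exp(\sigma Z),$$

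where $Z\sim\mathcal N(0,I_k)$, $b\sim\mathcal N(0,I_{k_b})$ and $\epsilon\sim\mathcal N(0,\tau^2I_d)$ are independent. The width $\sigma$ is fixed before training. As in the identifiability analysis of Pierson et al., we consider only the monotone features.

**Monotonicity.** Write $u\preceq v$ for the coordinatewise order. The decoder $f$ is *monotone* if $u\preceq v$ implies $f(u)\preceq f(v)$. It is an *order isomorphism* if the converse also holds.

**Anchors.** We call feature $j$ an *anchor* if $f_j$ is a function of a single rate. If every rate has a strictly increasing anchor, then a monotone $f$ is an order isomorphism, because $f(u)\preceq f(v)$ forces $u_l\le v_l$ for each $l$. The post-hoc check of Pierson et al. is a search for such anchors.

**Data.** The data are a joint distribution of $(t,x)$, which need not come from the model. We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function.

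## 3 Anchors under a narrow prior

### 3.1 Noiseless setting

A noiseless model need not have a density, so we fit the age-specific distribution of each feature in Wasserstein distance. This problem separates over features, and we consider one square-integrable feature at a time.

Let $s=\log t$. We assume that the log-age $S$ has a log-concave density, as it does when ages are uniform on an interval. In log coordinates the modeled feature is $h(s\mathbf 1+\sigma Z)$, where $h\colon\mathbb R^k\to\mathbb R$ is any monotone Borel function. Let $Q_h(s,u)$ be its $\Phi(u)$-quantile, and let $Q^*(s,u)$ be the same quantile of the data. With $U\sim\mathcal N(0,1)$ independent of $S$, the age-averaged squared Wasserstein distance is

$$\operatorname{Loss}(h)=\mathbb E\big(Q_h(S,U)-Q^*(S,U)\big)^2 .$$

**Definition 1.** A feature is *$\sigma$-dispersed* if $Q^*(s+c,u)\le Q^*(s,u+c/\sigma)$ for all $u$ and all log-ages $s<s+c$ in the observed range.

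In words, growing older by $c$ in log-age changes the feature no more than moving up $c/\sigma$ standard scores among people of the same age. Our main result in this setting is the following.

**Proposition 1.** *Let a feature be $\sigma$-dispersed. There is a non-decreasing $\phi^*\colon\mathbb R\to\mathbb R$ such that, for every $k$, a monotone $h$ minimizes $\operatorname{Loss}$ if and only if $h(z)=\phi^*(z_l)$ almost everywhere for some $l$.*

**Corollary 1.** *Suppose that the feature is any measurable function of $(r_0t,b_0)$. Here $r_0\sim\operatorname{lognormal}(0,\sigma_0^2I_{k_0})$, $b_0$ is arbitrary, and $r_0$, $b_0$ and $t$ are independent. If*

$$\sigma\le\sigma_0/\sqrt{k_0},$$

*then every best monotone fit is an anchor. This bound on $\sigma$ cannot be increased.*

The true function need not be monotone, and it may mix all $k_0$ rates. A milder error in $\sigma$ often suffices. If the true feature is an increasing function of $\beta^\top\log(r_0t)$ for a probability vector $\beta$, it is $\sigma$-dispersed whenever $\sigma\le\sigma_0|\beta|$. For $\beta=(0.8,0.2)$, a prior that is 18% too narrow removes the smaller loading entirely.

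Complete proofs are in Appendix A. The argument for Proposition 1 uses two lemmas. The first says that every monotone model obeys the reverse of the inequality in Definition 1.

**Lemma 1.** *If $h$ is monotone and $c>0$, then $Q_h(s+c,u)\ge Q_h(s,u+c/\sigma)$.*

Along each line on which $s+\sigma u$ is constant, the model's quantiles therefore rise with age while the data's quantiles fall. Averaging $Q_h$ along these lines lowers the loss and yields the quantile function of an anchor. The second lemma shows that only anchors have such quantile functions.

**Lemma 2.** *Let $h$ be monotone and $\phi$ non-decreasing. Suppose that $h(s\mathbf 1+\sigma Z)$ and $\phi(s+\sigma U)$ have the same distribution for a set of $s$ of positive measure. Then $h(z)=\phi(z_l)$ almost everywhere for some $l$.*

### 3.2 Noisy setting

We now fit all features jointly, using the decoders that Pierson et al. train. Each feature is a non-negative combination of powers $\alpha\in\mathcal A$ of a non-negative linear function of $rt$, where $\mathcal A\subset(0,\infty)$ is finite. For fixed $\sigma$, these are exactly the functions

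$$f_j(rt)=\sum_{\alpha\in\mathcal A}w_{j\alpha}\,t^\alpha\,\frac{(W_jr)^\alpha}{\mathbb E(W_jr)^\alpha},\qquad w_{j\alpha}\ge0,$$

where each row $W_j$ of $W\in\mathbb R^{d\times k}$ is a probability vector. This normalization separates the mean trend $m_j(t)=\sum_\alpha w_{j\alpha}t^\alpha$ from the loadings $W$. We say that feature $j$ *loads on* rate $l$ if $W_{jl}>0$.

All parameters other than $W$ are collected in $\theta$, which ranges over a compact set $\Theta$. We assume that $w$, $\tau>0$ and $g(b)$ are continuous in $\theta$, and that $|g(b)|\le C(1+|b|)$. ReLU networks with bounded weights qualify. Ages lie in a compact subset of $(0,\infty)$. The objective $L_\sigma(\theta,W)$ is either of the following:

1. The expected log-likelihood, for data with $\mathbb Ee^{c|x|}<\infty$ for all $c$. This includes every finite dataset.
2. The evidence lower bound (ELBO) on a finite dataset, with a factorized Gaussian posterior. The factor for $b$ comes from an encoder that is continuous in $\theta$, and the factor for $Z$ is optimized for each individual.

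Let $D(t)=\operatorname{diag}(t\,m_j'(t))$, and define the *excess variation matrix*

$$G(\theta)=\mathbb E\big[D(t)\,H(x,t)\,D(t)\big].$$

For the likelihood, $H=(\nabla^2\pi/\pi)(x-m(t))$, where $\pi$ is the density of $g(b)+\epsilon$. When $\pi$ is $\mathcal N(\mu,\Psi)$, this is

$$H=\Psi^{-1}(yy^\top-\Psi)\Psi^{-1},\qquad y=x-m(t)-\mu. \tag{1}$$

For the ELBO, $H$ is given by (1) with $\Psi=\tau^2I$ and with $\mu$ the encoder's mean of $g(b)$. Thus $G$ records residual variation that the noise model leaves unexplained, weighted by how quickly the features change with age.

**Lemma 3.** *There is $\sigma_1>0$ such that for $0\le\sigma\le\sigma_1$,*

$$L_\sigma(\theta,W)=L_0(\theta)+\frac{\sigma^2}{2}\langle G(\theta),WW^\top\rangle+\sigma^4R_\sigma(\theta,W).$$

*Here $L_0$ and $G$ are continuous, and $R_\sigma$ and its first two derivatives in $W$ are uniformly bounded.*

The expansion constrains every local optimum of the objective.

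**Proposition 2.** *There is a constant $C$ with the following property. Let $0<\sigma\le\sigma_1$, let $\theta\in\Theta$, and let $W$ be a local maximizer of $L_\sigma(\theta,\cdot)$. If $J$ is a set of features that all load on the same two distinct rates, then every eigenvalue of the submatrix $G_{JJ}(\theta)$ is at most $C\sigma^2$. In particular, every feature with $G_{jj}(\theta)>C\sigma^2$ loads on exactly one rate.*

The condition $G_{jj}>0$ is a familiar one. Suppose that the noise is Gaussian with a separately fitted variance $\psi_j=\mathbb Ey_j^2$ for each feature, and that $m_j(t)=a_jt$ with $a_j>0$. Then $G_{jj}=a_j^2\operatorname{Cov}(t^2,y_j^2)/\psi_j^2$. This is positive whenever people become more different from one another with age.

## 4 Which order isomorphism is learned

If every feature loads on one rate, then $W$ is the indicator matrix of a partition $\Pi$ of the features, and

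$$\langle G,WW^\top\rangle=\sum_{J\in\Pi}\ \sum_{i,j\in J}G_{ij}.$$

We call a partition *best for $G$* if it maximizes this sum among partitions with at most $k$ blocks. This is the objective of correlation clustering (Bansal et al., 2004). We call the maximizers of $L_0$ *null fits*, since they describe a population in which everyone ages at the same rate.

**Proposition 3.** *The following hold for all sufficiently small $\sigma>0$ and every global maximizer $(\theta,W)$ of $L_\sigma$.*

*(a) If $G(\theta^*)$ has a positive diagonal at every null fit $\theta^*$, then every feature loads on exactly one rate.*

*(b) Let $\Pi$ have $k\ge2$ blocks. Suppose that at every null fit, $G(\theta^*)$ has a non-negative diagonal and $\Pi$ is its unique best partition. Then $W$ is an indicator matrix of $\Pi$. If no null fit has a constant trend $m_j$, then the fitted decoder is an order isomorphism.*

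The zeros in $W$ are exact at positive $\sigma$. The partition in (b) is also determined by the null fit, which contains no variation in rates at all.

## 5 Results on synthetic populations

We now compute what is learned on two kinds of population. In both, ages have a density, $1\in\mathcal A$, $g$ is affine, and the objective is the population log-likelihood. The set $\Theta$ is any compact set containing a maximizer of $L_0$ over this model class.

**Only the prior is wrong.** Let $A_0\in\mathbb R^{d\times k}$ be non-negative, with rank $k\ge2$ and no zero row. Generate

$$x_t=tA_0r_0+\epsilon',\qquad\epsilon'\sim\mathcal N(0,\Psi_0).$$

The coordinates of $r_0$ are i.i.d., positive and bounded, with mean 1 and variance $v>0$, and $r_0$, $\epsilon'$ and $t$ are independent. We fit with $k_b=d$, so the model class contains both the true decoder and the true noise.

**Proposition 4.** *(a) For almost every positive definite $\Psi_0$ and all sufficiently small $\sigma$, every fitted feature is an anchor.*

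*(b) Let $\Pi$ be any partition of the features into $k$ blocks. There is a non-empty open set of $\Psi_0$ for each of which, for all sufficiently small $\sigma$, every maximum likelihood decoder is an order isomorphism with partition $\Pi$.*

The matrix $A_0$ may be strictly positive, in which case the truth has no anchors. It may also be order-isomorphic with a partition unrelated to $\Pi$. In either case, the reported dimensions of aging are selected by $\Psi_0$, which describes variation that does not change with age.

**Everyone ages at the same rate.** If $g$ has too few dimensions to absorb the time-independent variation, then the rates take up what remains.

**Proposition 5.** *For every $k\ge2$ and $k_b\ge0$, there is a population $x_t=t\mathbf 1+\epsilon'$, with $\epsilon'$ Gaussian and independent of age, on which every maximum likelihood decoder is an order isomorphism in $k$ rates for all sufficiently small $\sigma$. All of these decoders group the features in the same way.*

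## 6 Related work

**Identifiability.** Pierson et al. (2019) assume a known prior. Later guarantees use triangular monotone maps (Xi and Bloem-Reddy, 2023), anchor features (Moran and Krishnan, 2026), or static covariates (Lagemann et al., 2026). These results concern data generated by the model. We are not aware of earlier results on which monotone decoder is selected under a misspecified prior. The closest warning we know is that growth mixture models can report spurious latent classes when their distributional assumptions fail (Bauer and Curran, 2003).

**Sparsity without a sparsity penalty.** Slawski and Hein (2013) show that non-negativity can act as an $\ell_1$ constraint in regression, which is the role that the age trend plays here. Non-negative autoencoders with energy penalties assign one source to each unit when the sources are sufficiently spread out (Whittington et al., 2023; Dorrell et al., 2026). Factorized posteriors favor decoders with orthogonal Jacobian columns (Rolínek et al., 2019; Reizinger et al., 2022). Our effect needs neither a penalty nor a variational approximation, and the structure it produces need not be present in the data.

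**Likelihood expansions.** The second-order term in Lemma 3 is the classical score for neglected heterogeneity (Chesher, 1984). Katsevich and Bandeira (2020) show that, at low signal-to-noise ratio, the likelihood reduces to least-squares moment matching. We shrink only the model's variation, so the leading term is linear in the model's covariance and favors extreme points.

**Gaussian isoperimetry.** Lemma 1 is a standard consequence of the isoperimetric inequality, in the spirit of the sharp threshold results of Keller et al. (2012). The new step is to combine it with a theorem of Efron (1965) to solve the fitting problem over all monotone functions.

## 7 Discussion

We have shown that a monotone model of aging can learn anchors, and pass the order isomorphism check exactly, because its prior is too narrow. Passing the check is therefore not by itself evidence that the true process is order-isomorphic.

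We have not reanalyzed the UK Biobank, and we do not claim that the rates found there are artifacts. Our explicit threshold applies to noiseless fits of individual features. In the noisy setting, the threshold on $\sigma$ depends on the data and on $\Theta$, and we have not computed it.

The results suggest two checks for practice. One is to refit with wider priors and see whether the anchors persist. The other is to fit the model with no variation in rates, compute $G$ from its residuals, and cluster the features. If this reproduces the learned dimensions of aging, then they may reflect residual correlation, and longitudinal data can test whether the grouped features really change together.

## References

- N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56, 2004.
- D. J. Bauer and P. J. Curran. Distributional assumptions of growth mixture models. *Psychological Methods*, 8, 2003.
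- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30, 1975.
- A. Chesher. Testing for neglected heterogeneity. *Econometrica*, 52, 1984.
- W. Dorrell, P. E. Latham, and J. Whittington. Convex efficient coding. arXiv:2601.10482, 2026.
- B. Efron. Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics*, 36, 1965.
- A. Katsevich and A. S. Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. arXiv:2006.15202, 2020.
- N. Keller, E. Mossel, and A. Sen. Geometric influences. *Annals of Probability*, 40, 2012.
- C. Lagemann, K. Lagemann, S. L. Brunton, and S. Mukherjee. Learning individual dynamics from sparse cross-sectional snapshots. arXiv:2605.23470, 2026.
- G. E. Moran and A. Krishnan. Nonlinear multi-study sparse factor analysis. arXiv:2601.18128, 2026.
- E. Pierson, P. W. Koh, T. Hashimoto, D. Koller, J. Leskovec, N. Eriksson, and P. Liang. Inferring multidimensional rates of aging from cross-sectional data. *AISTATS*, 2019.
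- P. Reizinger et al. Embrace the gap: VAEs perform independent mechanism analysis. *NeurIPS*, 2022.
- M. Rolínek, D. Zietlow, and G. Martius. Variational autoencoders pursue PCA directions (by accident). *CVPR*, 2019.
- M. Slawski and M. Hein. Non-negative least squares for high-dimensional linear models. *Electronic Journal of Statistics*, 7, 2013.
- V. N. Sudakov and B. S. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics*, 9, 1978.
- M. E. Tipping and C. M. Bishop. Probabilistic principal component analysis. *Journal of the Royal Statistical Society B*, 61, 1999.
- J. Whittington, W. Dorrell, S. Ganguli, and T. Behrens. Disentanglement with biological constraints. *ICLR*, 2023.
- Q. Xi and B. Bloem-Reddy. Indeterminacy in generative models: characterization and strong identifiability. *AISTATS*, 2023.

## Appendix A: Proofs

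### A.1 Quantiles of monotone functions

We use three known facts. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$.

- **Isoperimetry** (Borell, 1975; Sudakov and Tsirelson, 1978). If a Borel set $\Omega'$ contains every point within distance $\rho$ of some point of a Borel set $\Omega$, then $\Phi^{-1}(\gamma(\Omega'))\ge\Phi^{-1}(\gamma(\Omega))+\rho$.
- **The Gaussian Poincaré inequality.** For Lipschitz $\xi$, $\operatorname{Var}\xi(Z)\le\mathbb E|\nabla\xi(Z)|^2$. Equality holds only for affine $\xi$, as the Hermite expansion shows.
- **Efron's theorem** (Efron, 1965). If $X_1,X_2$ are independent with log-concave densities, and $\psi$ is integrable and non-decreasing in each argument, then $\mathbb E[\psi(X_1,X_2)\mid X_1+X_2=y]$ is non-decreasing in $y$.

*Proof of Lemma 1.* Put $a=Q_h(s+c,u)$ and $\Omega_s=\{z:h(s\mathbf 1+\sigma z)\le a\}$, so that $\gamma(\Omega_{s+c})\ge\Phi(u)$. If $z\in\Omega_{s+c}$ and $|v|\le c/\sigma$, then

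$$s\mathbf 1+\sigma(z+v)\preceq(s+c)\mathbf 1+\sigma z,$$

so $z+v\in\Omega_s$. Isoperimetry gives $\gamma(\Omega_s)\ge\Phi(u+c/\sigma)$. This says that $Q_h(s,u+c/\sigma)\le a$. ∎

*Proof of Lemma 2.* Fix a level $a$. Let $\Omega=\{h\le a\}$ and $y_a=\sup\{y:\phi(y)\le a\}$. By hypothesis,

$$\Pr(s\mathbf 1+\sigma Z\in\Omega)=\Phi\big((y_a-s)/\sigma\big) \tag{2}$$

for a set of $s$ of positive measure. Both sides are real analytic in $s$, so (2) holds for all $s$. If $y_a=\pm\infty$, then $\Omega$ or its complement is null.

Otherwise $\Omega$ is a non-empty proper subset of $\mathbb R^k$ that is closed downward. The function

$$\xi(z)=\inf\{c:z-c\mathbf 1\in\Omega\}$$

is then finite and monotone, and $\xi(z+c\mathbf 1)=\xi(z)+c$. These properties make $\xi$ Lipschitz, with a gradient that is a probability vector almost everywhere.

We have $\{\xi<0\}\subseteq\Omega\subseteq\{\xi\le0\}$. The set $\{\xi=0\}$ is null, since it meets each line parallel to $\mathbf 1$ once. Hence (2) says that $\xi(\sigma Z)\sim\mathcal N(-y_a,\sigma^2)$. By the Poincaré inequality,

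$$\sigma^2=\operatorname{Var}\xi(\sigma Z)\le\sigma^2\,\mathbb E|\nabla\xi(\sigma Z)|^2\le\sigma^2 .$$

Equality holds throughout, so $\xi$ is affine and its gradient is a probability vector of Euclidean norm one. Thus $\xi(z)=z_l-y_a$ for some $l$, and $\Omega=\{z_l\le y_a\}$ up to a null set.

The sets $\{h\le a\}$ are nested, whereas half-spaces with different normals are not nested even up to null sets. So the same $l$ serves for every $a$. Letting $a$ range over the rationals gives $h(z)=\phi(z_l)$ almost everywhere. ∎

### A.2 The best noiseless fit

*Proof of Proposition 1.* Let $Y=S+\sigma U$, which has a positive density on $\mathbb R$. We abbreviate $Q_h(S,U)$ and $Q^*(S,U)$ to $Q_h$ and $Q^*$, and write $\|\cdot\|$ for the $L^2$ norm.

The square-integrable non-decreasing functions of $Y$ form a closed convex cone. Let $\phi^*(Y)$ be the projection of $Q^*$ onto this cone. The anchor $z\mapsto\phi^*(z_l)$ has quantiles $\phi^*(s+\sigma u)$ for almost every $u$, so its loss is $\|\phi^*(Y)-Q^*\|^2$.

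Now let $h$ be monotone with finite loss, and put $\phi_h(Y)=\mathbb E[Q_h\mid Y]$. The function $Q_h(s,u)$ is non-decreasing in both arguments. By Efron's theorem, $\phi_h(Y)$ lies in the cone.

Given $Y=y$, we have $U=(y-S)/\sigma$. Then $Q_h$ is a non-decreasing function of $S$ by Lemma 1, and $Q^*$ is a non-increasing function of $S$ by Definition 1. Chebyshev's association inequality gives $\operatorname{Cov}(Q_h,Q^*\mid Y)\le0$. Therefore

$$\begin{aligned}
\operatorname{Loss}(h)&=\|\phi_h(Y)-Q^*\|^2+\|Q_h-\phi_h(Y)\|^2-2\,\mathbb E\operatorname{Cov}(Q_h,Q^*\mid Y)\\
&\ge\|\phi^*(Y)-Q^*\|^2+\|\phi_h(Y)-\phi^*(Y)\|^2+\|Q_h-\phi_h(Y)\|^2\\
&=\|\phi^*(Y)-Q^*\|^2+\|Q_h-\phi^*(Y)\|^2 .
\end{aligned}$$

The second line uses the projection inequality for a closed convex set. The third uses the orthogonality of $Q_h-\phi_h(Y)$ to functions of $Y$.

So the anchors $\phi^*(z_l)$ are minimizers, and every minimizer has $Q_h=\phi^*(Y)$ almost surely. For such an $h$, the variables $h(s\mathbf 1+\sigma Z)$ and $\phi^*(s+\sigma U)$ have the same distribution at almost every observed $s$. Lemma 2 completes the proof. ∎

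*Proof of Corollary 1.* Increasing $s$ by $c$ shifts the standard Gaussian vector $\log(r_0t)/\sigma_0$ by a distance $\rho=c\sqrt{k_0}/\sigma_0\le c/\sigma$. It leaves the distribution of $b_0$ unchanged. By the Neyman–Pearson lemma, an event of probability at least $\Phi(u')$ before the shift has probability at least $\Phi(u'-\rho)$ after it.

Apply this with $u'=u+c/\sigma$ to the event that the feature is at most $Q^*(s,u')$. We obtain $Q^*(s+c,u)\le Q^*(s,u')$. The feature is thus $\sigma$-dispersed, and Proposition 1 applies.

For sharpness, let the feature be the average of the coordinates of $\log(r_0t)$. Then $Q^*(s,u)=s+\bar\sigma u$, where $\bar\sigma=\sigma_0/\sqrt{k_0}$. If $\sigma>\bar\sigma$ and $k\ge\sigma^2/\bar\sigma^2$, there is a probability vector $\beta$ with $\sigma|\beta|=\bar\sigma$, and $h(z)=\beta^\top z$ has zero loss. No anchor has zero loss, because $S+\bar\sigma U$ is not a function of $S+\sigma U$. ∎

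### A.3 Expansion of the objective

*Proof of Lemma 3.* Allow $\sigma\in[-1,1]$, and let $\Delta=f(rt)-m(t)$. Below, $C$ denotes constants that do not depend on $(\sigma,\theta,W,t,x)$. Derivatives on the boundary of the set of loadings are one-sided.

Since $e^{-|Z|}\le W_jr\le e^{|Z|}$, the derivatives of $\Delta$ in $(\sigma,W)$ of order at most six are bounded by $Ce^{C|Z|}$. By construction, $\mathbb E\Delta=0$ for every $\sigma$. At $\sigma=0$ we therefore have

$$\Delta=0,\qquad\partial_\sigma\Delta=DWZ,\qquad\mathbb E\,\partial_\sigma^2\Delta=0. \tag{3}$$

For each objective, we show that $L_\sigma$ is even in $\sigma$, that its derivatives in $(\sigma,W)$ of order at most six are jointly continuous in $(\sigma,\theta,W)$ near $\sigma=0$, and that $\partial_\sigma^2L_\sigma=\langle G,WW^\top\rangle$ at $\sigma=0$. Taylor's theorem with integral remainder, together with compactness, then gives the lemma.

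*The likelihood.* Let $\omega=(Z,b)$, and let $\varphi$ be the $\mathcal N(0,\tau^2I)$ density evaluated at $x-m(t)-g(b)-\Delta$. The model density is $p=\mathbb E_\omega\varphi$. It is even in $\sigma$ by the symmetry $Z\mapsto-Z$.

Each derivative of $\varphi$ of order at most six is bounded by $C(1+|x|)^6e^{C|\omega|}\varphi$. Restricting the expectation to $|\omega|\le1$ gives $p\ge e^{-C(1+|x|)^2}$. Since $\varphi$ is bounded, splitting at $|\omega|=\rho$ gives

$$\mathbb E_\omega\big[e^{C|\omega|}\varphi\big]\le e^{C\rho}p+C'e^{-\rho^2/4}.$$

Take $\rho$ to be a large constant multiple of $1+|x|$, so that the last term is at most $C'p$. Every derivative of $p$ of order at most six is then at most $Ce^{C|x|}p$ in absolute value. It follows that $\log p$ and its derivatives up to this order are bounded by $Ce^{C|x|}$. This bound is integrable, so dominated convergence gives the required regularity.

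Finally, $p=\mathbb E_Z\,\pi(x-m(t)-\Delta)$. By (3), at $\sigma=0$ we have $\partial_\sigma p=0$ and $\partial_\sigma^2p=\langle\nabla^2\pi,DWW^\top D\rangle$. Dividing by $\pi$ and averaging over the data gives $\langle G,WW^\top\rangle$.

*The ELBO.* Fix an individual, and let $q=\mathcal N(\zeta,\operatorname{diag}(\nu^2))$ be the posterior factor for $Z$. Up to a continuous function of $\theta$ alone, this individual contributes the maximum over $(\zeta,\nu)$ of

$$\Gamma=-\frac{\mathbb E_q|y-\Delta|^2}{2\tau^2}-\kappa(\zeta,\nu),\qquad\kappa=\frac12\sum_l\big(\zeta_l^2+\nu_l^2-1-2\log\nu_l\big).$$

We have $\Gamma\le-\kappa$ everywhere, and $\Gamma\ge-C$ at $(0,\mathbf 1)$. All maximizers therefore lie in the interior of the compact convex set $\{\kappa\le C+1\}$.

On this set the Hessian of $\kappa$ is at least the identity, while that of the first term is $O(\sigma)$. So for small $|\sigma|$ the maximizer is unique, and the implicit function theorem gives the required regularity. The maximum is even in $\sigma$ by the symmetry $\zeta\mapsto-\zeta$.

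Expanding with (3),

$$\Gamma=-\frac{|y|^2}{2\tau^2}-\kappa+\frac{\sigma}{\tau^2}\,y^\top DW\zeta+\sigma^2\Gamma_2(\zeta,\nu)+O(\sigma^3),$$

where $\Gamma_2$ is smooth and $\Gamma_2(0,\mathbf 1)=-\langle D^2,WW^\top\rangle/(2\tau^2)$. The maximizer has $\zeta=\sigma W^\top Dy/\tau^2+O(\sigma^2)$ and $\nu=\mathbf 1+O(\sigma^2)$. The coefficient of $\sigma^2/2$ in the maximum is therefore

$$\frac{|W^\top Dy|^2}{\tau^4}-\frac{\langle D^2,WW^\top\rangle}{\tau^2}=\langle DHD,WW^\top\rangle .$$

Averaging over individuals finishes the proof. ∎

### A.4 Local and global maximizers

*Proof of Proposition 2.* Suppose that the features in $J$ load on rates $l\ne l'$, and let $u$ be a unit vector supported on $J$. The matrices $W+\lambda u(e_l-e_{l'})^\top$ are valid loadings for small $\lambda$ of either sign. The second derivative of the objective along this line is therefore non-positive at $\lambda=0$. By Lemma 3 it equals $2\sigma^2u^\top Gu+O(\sigma^4)$, uniformly in $\theta$, $W$ and $u$. Hence $u^\top Gu\le C\sigma^2$. The last claim is the case $J=\{j\}$. ∎

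*Proof of Proposition 3.* By compactness, it suffices to consider global maximizers $(\theta_n,W_n)\to(\theta^*,W^*)$ with $\sigma_n\to0$, and to prove the claims for large $n$.

By Lemma 3, $\theta^*$ is a null fit. Write $G^*=G(\theta^*)$ and $F(W)=\langle G^*,WW^\top\rangle$. Each $W_n$ maximizes

$$2\sigma_n^{-2}\big(L_{\sigma_n}(\theta_n,\cdot)-L_0(\theta_n)\big).$$

These functions converge to $F$ uniformly, together with their gradients. So $W^*$ maximizes $F$.

(a) For large $n$ we have $G_{jj}(\theta_n)>C\sigma_n^2$ for all $j$, and Proposition 2 applies.

(b) Form a random indicator matrix $\hat W$ by assigning each feature $j$ independently to a rate drawn from $W^*_j$. Then

$$\mathbb EF(\hat W)=F(W^*)+\sum_jG^*_{jj}\big(1-|W_j^*|^2\big)\ge F(W^*).$$

Every possible value of $\hat W$ must therefore maximize $F$, and so is an indicator matrix of $\Pi$. All $k$ rates are in use in such a matrix, so reassigning a single feature changes the partition. It follows that no row of $W^*$ has two positive entries. Thus $W^*$ is itself an indicator matrix of $\Pi$.

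Let $l$ be the rate of feature $j$ in $W^*$, and let $l'\ne l$. The function

$$\lambda\mapsto F\big(W^*+\lambda e_j(e_{l'}-e_l)^\top\big)$$

is convex because $G^*_{jj}\ge0$. It is strictly smaller at $1$ than at $0$ because $\Pi$ is the unique best partition. Its derivative at $0$ is therefore negative.

By convergence of gradients, the objective at $(\theta_n,W_n)$ also has a negative derivative in this direction for large $n$. If $(W_n)_{jl'}$ were positive, a small step in the opposite direction would be feasible and would increase the objective. Hence $W_n=W^*$.

Finally, if no $m_j$ is constant at $\theta^*$, the same holds at $\theta_n$ for large $n$. Every rate then has a strictly increasing anchor. ∎

### A.5 Synthetic populations

Say that a symmetric matrix *has the sign pattern of $\Pi$* if its diagonal is non-negative and its off-diagonal entries are positive within blocks and negative between blocks. Then $\Pi$ is its unique best partition, since any other partition omits a positive entry or includes a negative one.

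Let $B_0\in\mathbb R^{d\times k}$ have $j$-th row $e_l-\mathbf 1/k$ when $j$ lies in block $l$. The entries of $B_0B_0^\top$ are $1-1/k$ within blocks and $-1/k$ between blocks.

*Proof of Proposition 4.* Put $a=A_0\mathbf 1$, $D_a=\operatorname{diag}(a)$ and

$$\Psi=\Psi_0+v\,\mathbb E[t^2]\,A_0A_0^\top .$$

The null objective is a Gaussian log-likelihood. It is maximized exactly when the fitted mean is $\mathbb E[x\mid t]=ta$ and the fitted covariance is the pooled residual covariance $\Psi$. Distinct powers of $t$ are linearly independent, so every null fit has $m(t)=ta$ and $D(t)=tD_a$. In particular, no $m_j$ is constant.

The residuals satisfy $\mathbb E[yy^\top\mid t]-\Psi=v(t^2-\mathbb Et^2)A_0A_0^\top$. By (1),

$$G=v\operatorname{Var}(t^2)\,BB^\top,\qquad B=D_a\Psi^{-1}A_0. \tag{4}$$

(a) Each row of $\Psi^{-1}A_0$ is a rational function of $\Psi$ that is non-zero at $\Psi=I$. It is therefore non-zero for almost every $\Psi_0$. Then $G$ has a positive diagonal, and Proposition 3(a) applies.

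(b) Let $V=D_a^{-1}B_0+\eta A_0$. The polynomial $\eta\mapsto\det(A_0^\top V)$ has leading coefficient $\det(A_0^\top A_0)\ne0$. We can thus choose a small $\eta$ for which $A_0^\top V$ is invertible and $D_aVV^\top D_a$ has a positive diagonal and the sign pattern of $\Pi$.

By the polar decomposition, we can multiply $V$ on the right by an orthogonal matrix so that $T=A_0^\top V$ becomes symmetric positive definite. This leaves $VV^\top$ unchanged. Let $P_0$ be the orthogonal projection onto the column space of $A_0$, and set

$$K=VT^{-1}V^\top+I-P_0 .$$

Then $KA_0=V$. Moreover, $K$ is positive definite: if $z^\top Kz=0$, then $z=A_0c$ for some $c$ and $Tc=V^\top z=0$, so $z=0$.

Choose $\lambda$ large enough that $\Psi_0=\lambda K^{-1}-v\,\mathbb E[t^2]A_0A_0^\top$ is positive definite. Then $B=D_aV/\lambda$. By (4), $G$ has a positive diagonal and the sign pattern of $\Pi$. These strict inequalities persist in a neighborhood of $\Psi_0$, and Proposition 3(b) applies there. ∎

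*Proof of Proposition 5.* Let $n>k_b$ be a power of two, let $d=kn$, and let $\Pi$ have $k$ blocks of size $n$. Take $k_b$ non-constant columns of the Sylvester–Hadamard matrix of order $n$, and repeat each of them on every block. This gives $k_b$ orthogonal $\pm1$ vectors that sum to zero on each block. The projection $P$ onto their span satisfies

$$PB_0=0,\qquad P_{jj}=k_b/d,\qquad|P_{ij}|\le k_b/d.$$

Put

$$c=\frac{1-1/k}{1-k_b/d},\qquad M=B_0B_0^\top-c(I-P).$$

Then $MP=0$, and $M$ has a zero diagonal. Since $d>kk_b$, we have $c|P_{ij}|<1/k$, so $M$ has the sign pattern of $\Pi$.

Let $\epsilon'\sim\mathcal N(0,\Sigma)$, where $\Sigma=I+P+\eta M$ and $\eta>0$ is small. Every null fit has $m(t)=t\mathbf 1$. Its covariance is the maximum likelihood fit of a rank-$k_b$ matrix plus $\tau^2I$. By Tipping and Bishop (1999), this fit keeps the top $k_b$ eigenvalues and eigenvectors of $\Sigma$ and replaces the other eigenvalues by their average.

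The top eigenspace is the range of $P$, and $\operatorname{tr}M=0$, so the fitted covariance is $\Psi=I+P$. By (1),

$$G=\mathbb E[t^2]\,\Psi^{-1}(\Sigma-\Psi)\Psi^{-1}=\eta\,\mathbb E[t^2]\,M .$$

Proposition 3(b) now gives the result. ∎
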